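\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{algorithm}{Algorithm}

\begin{document}

\title{Twice the necessary links:\\ A sharp threshold for cooperative tasking with data-carrying events}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Top-down design of a multi-agent system splits a global task automaton into local tasks that are coordinated through shared events. A designer wants few communication links and small local tasks. This paper determines how far the two goals are compatible, for deterministic tasks and synchronous shared events that may carry data. Let $\ell^*$ be the least total number of links with which $n$ agents can realize a task with $N$ states, however large their local tasks are. We give a polynomial-time algorithm that uses at most $(2-2/n)\ell^*$ links, $N^2$ states per agent, and $O(\log N)$ bits per link at each event. It is optimal for two agents, whereas computing $\ell^*$ is NP-hard for three. We then prove, with no complexity assumption, that the factor two cannot be lowered. There are tasks of size polynomial in $n$ for which, for fixed $\epsilon>0$, every choice of at most $(2-\epsilon)\ell^*$ links forces some agent to have $2^{\Omega(\sqrt{\epsilon n})}$ states. More precisely, if local tasks must be bounded by a fixed power $c\geq 2$ of the size of the task, the worst-case ratio between the number of links needed and $\ell^*$ is $2-\Theta(1/n)$.
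\end{abstract}

\section{INTRODUCTION}

In top-down cooperative control, the behavior of a team is specified by one global automaton, and each agent receives a local task over its own events. Karimadini and Lin studied when the natural projections of the global task compose to an automaton that is bisimilar to it \cite{KL-two,KL-n}. Many tasks fail this test. In \cite{KL} they therefore posed the design question: how should the existing events be shared so that the task can be decomposed with as few communication links as possible?

The procedure of \cite{KL} has two stages. The first ensures that some agent sees each pair of events whose order or selection matters (conditions $DC1$ and $DC2$). The second adds links until the agents can tell the branches of the task apart ($DC3$ and $DC4$). The second stage is either exhaustive or has no guarantee on the number of links. The greedy rule of the first stage is not optimal either, as Example \ref{ex:greedy} shows. For the related notion of conditional decomposability, Komenda, Masopust and van Schuppen compute a feasible extension of the event sets in polynomial time \cite{KMS12}, and prove that a minimum one is NP-hard to find even for two agents \cite{KMS13}.

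A link in these works reports only that an event has occurred. If the report may carry data, the second stage needs no links: by Zielonka's theorem, $DC1$ and $DC2$ already suffice \cite{Z87,Z89,SEM}. The cost moves to the local tasks. For $n$ agents and a task with $N$ states, the general construction of \cite{GGMW} has $O(4^{n^4}N^{n^2})$ states per agent. That paper also gives a lower bound exponential in $n$, for a fixed distribution of events and agents that must detect rejection locally. Smaller local tasks are known for fair specifications \cite{BMSS}, and $N^2$ states suffice when the distribution is tree-like \cite{KM,HLP,LMP}. These results take the communication architecture as given. In the question of \cite{KL} it is the design variable, so one can ask how many additional links make small local tasks possible.

This paper answers that question. Let $\ell^*$ be the least total number of links with which a deterministic task can be realized at all, when shared events may carry data. We prove the following.
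\begin{itemize}
\item A realization with at most $(2-2/n)\ell^*$ links, $N^2$ states per agent and $O(\log N)$ bits per link can be computed in polynomial time (Theorem \ref{th:upper}). It is optimal for two agents. For three agents, computing $\ell^*$ is NP-hard (Theorem \ref{th:np}).
\item For every fixed $\epsilon>0$, a budget of $(2-\epsilon)\ell^*$ links can force $2^{\Omega(\sqrt{\epsilon n})}$ local states on tasks of size polynomial in $n$ (Theorem \ref{th:exp}).
\item If local tasks are bounded by a fixed power $c\geq2$ of the size of the task, the worst-case overhead in links is a factor $2-\Theta(1/n)$ (Theorem \ref{th:main}).
\end{itemize}
The lower bounds hold for every way of spending the budget. This is what separates them from bounds for a fixed architecture, where a few well-placed links might remove the difficulty.

Several ingredients come from elsewhere. The local tasks on a tree are those of \cite{KM,HLP,LMP}. We choose the tree by the method of Gomory and Hu \cite{GH}, and its analysis follows Hu's work on communication spanning trees \cite{Hu}. The number $2-2/n$ is familiar from multiway cuts and partitions \cite{DJPSY,ZNI}; here it has to be attained by a tree-like distribution. The covering problem behind $DC1$ and $DC2$ also arises in distributed quantum circuits, where \cite{AH} uses a similar hypergraph and \cite{SGR} gives an exact algorithm for a restricted case and a logarithmic approximation in general. Our two lower-bound arguments were suggested, respectively, by the halving argument for bounded time-stamps \cite{IL} and by the square-root bound for linear conditional disclosure of secrets \cite{GKW}.

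Section \ref{sec:problem} fixes the model and states the problem. Section \ref{sec:main} presents the algorithm and the lower bounds, and Section \ref{sec:concl} concludes. The lemmas of Section \ref{sec:main} are proved in the Appendix.

\section{PROBLEM FORMULATION}\label{sec:problem}

\subsection{Definitions and notations}

A \emph{task automaton} $A_S=(Q,q_0,E,\delta)$ is finite and deterministic, with a partial transition map and all states reachable. We write $\delta(q,s)!$ if the string $s$ can be executed from $q$, and $L(A_S)$ for the set of strings executable from $q_0$. Put $N=|Q|$. The \emph{size} $|A_S|$ is the total number of states, events and transitions. Two deterministic automata are bisimilar exactly when they generate the same language.

There are $n\geq2$ agents, indexed by $[n]=\{1,\ldots,n\}$. Agent $i$ has a set $E_i^0$ of \emph{mandatory} events, which it executes or senses itself, and $E=\bigcup_iE_i^0$. A \emph{task} is a task automaton together with these sets. All other sharing of events is left to the designer.

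\begin{definition}(Patterns and links)
A \emph{pattern} is a tuple $\mathcal E=(E_1,\ldots,E_n)$ with $E_i^0\subseteq E_i\subseteq E$. The \emph{locations} of an event are $loc(e)=\{i\mid e\in E_i\}$, and the total number of \emph{links} is
\[
\ell(\mathcal E)=\sum_{e\in E}\big(|loc(e)|-1\big).
\]
An event with one location is \emph{private}. Two events with disjoint locations are \emph{independent}. The pattern is \emph{tree-like} if there is a tree on $[n]$ in which every set $loc(e)$ is connected.
\end{definition}

When the mandatory sets are disjoint, $\ell(\mathcal E)$ is the number of inclusions of an event in a further local event set.

The natural projection $P_i(A_S)$ is obtained by contracting all transitions labelled outside $E_i$. As in \cite{KL}, the task is \emph{decomposable} over $\mathcal E$ if the parallel composition of the $P_i(A_S)$ is bisimilar to $A_S$. To let shared events carry data, we use deterministic asynchronous automata \cite{Z87}.

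\begin{definition}(Realization)
Consider finite sets $X_1,\ldots,X_n$ of local states, each with an initial state, and for every $e\in E$ a partial map $\tau_e$ from $\prod_{i\in loc(e)}X_i$ to itself. In a \emph{configuration} from $\prod_iX_i$, the event $e$ is enabled if $\tau_e$ is defined on the coordinates in $loc(e)$. It updates these coordinates by $\tau_e$ and leaves the others unchanged. This system is a \emph{realization} of $A_S$ over $\mathcal E$ if the resulting automaton on configurations is bisimilar to $A_S$.

The realization has \emph{bandwidth} at most $b$ if the agents in $loc(e)$ can evaluate each $\tau_e$ by a deterministic protocol that exchanges at most $b(|loc(e)|-1)$ bits. Each participant starts with its own state, and learns whether $e$ is enabled and, if so, its own next state.
\end{definition}

A realization is an ordinary parallel composition in which events carry tags. Tag $e$ with an argument $x$ of $\tau_e$, and let agent $i$ move on $(e,x)$ from $x_i$ to $\tau_e(x)_i$. Erasing the tags gives the automaton on configurations. No additional event occurrence is ever inserted.

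A task that is decomposable over $\mathcal E$ has a realization over $\mathcal E$. Indeed, every state of the composition reached by $s$ is bisimilar to $\delta(q_0,s)$, so we may keep one successor of each nondeterministic local transition.

\subsection{Problem formulation}

\begin{definition}(Critical pairs)
Two distinct events $a,b$ form a \emph{critical pair} if, for some $q\in Q$, one of the following holds:
\begin{itemize}
\item $\delta(q,a)!$ and $\delta(q,b)!$, but not both $\delta(q,ab)!$ and $\delta(q,ba)!$;
\item for some $s\in E^*$, exactly one of $\delta(q,abs)$ and $\delta(q,bas)$ is defined.
\end{itemize}
A pattern is \emph{admissible} if every critical pair is contained in some $E_i$. The least number of links of an admissible pattern is denoted by $\ell^*$.
\end{definition}

Admissibility is the conjunction of $DC1$ and $DC2$ in \cite{KL}. Its role is explained by a known result.

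\begin{lemma}(\cite{Z87,Z89}; see also \cite{SEM})\label{lem:ziel}
A task has a realization over $\mathcal E$ if and only if $\mathcal E$ is admissible.
\end{lemma}

Necessity is immediate, since independent events read and change disjoint coordinates. Sufficiency is Zielonka's theorem for prefix-closed, forward-closed languages. Thus $\ell^*$ is the minimum number of links over all realizations, with no limit on memory or bandwidth. In particular, no decomposition in the sense of \cite{KL} has fewer links.

\begin{problem}\label{prob}
How many links, compared with $\ell^*$, are needed to realize a deterministic task with local tasks of polynomial size? Can such links and local tasks be computed in polynomial time?
\end{problem}

We shall also use the cut tree theorem in the following form.

\begin{lemma}(\cite{GH,GR})\label{lem:gh}
Let $f$ be a symmetric submodular function on the subsets of a finite set $U$. There is a tree on $U$ with the following property. Give each edge the weight $f(S)$, where $S$ is either component left by its deletion. Then, for all $u\neq v$, the least weight on the path from $u$ to $v$ equals $\min\{f(S)\mid u\in S,\ v\notin S\}$. If $f$ can be evaluated in polynomial time, such a tree can be found in polynomial time.
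\end{lemma}

\section{TASK REALIZATION WITH FEW LINKS}\label{sec:main}

\subsection{Motivating examples}

The first example shows how many links can be saved by attaching data to an event.

\begin{example}
Let $E_1^0=\{a,e_1,\ldots,e_k\}$ and $E_2^0=\{a,e_1',\ldots,e_k'\}$, and let $A_S$ consist of the $k$ branches $e_tae_t'$. The mandatory pattern is admissible, so $\ell^*=1$. Agent 1 simply attaches the index $t$ to $a$. Without data, suppose that $e_t,e_t',e_u,e_u'$ are all private for some $t\neq u$. Then the composition of the projections generates the illegal string $e_tae_u'$. Decomposability therefore needs at least $k$ links.
\end{example}

For sequential tasks, on the other hand, data makes no difference.

\begin{lemma}\label{lem:string}
Let $A_S$ be a single path labelled by a string $w$. Its critical pairs are the pairs of distinct events that are adjacent somewhere in $w$. It is decomposable over $\mathcal E$ if and only if $\mathcal E$ is admissible.
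\end{lemma}

Even for these tasks, the links cannot be chosen greedily.

\begin{example}\label{ex:greedy}
Let $E_1^0=\{a_0,a_1,a_2,a_3\}$, $E_2^0=\{b_1,b_2,b_3\}$ and
\[
w=a_1b_1a_0b_2a_2b_2a_0b_3a_3.
\]
The critical pairs are $\{a_0,b_t\}$ and $\{a_t,b_t\}$ for $t=1,2,3$. Algorithm 1 of \cite{KL} first shares $a_0$, which lies in the most pairs, and then needs three more links. Sharing $b_1,b_2,b_3$ takes three links in all. Hence the minimality asserted in \cite[Lemma 4]{KL} does not hold in general.
\end{example}

\subsection{Small local tasks with at most $(2-2/n)\ell^*$ links}

Tree-like patterns allow small local tasks. The construction below is that of \cite{KM,HLP,LMP}. We include a proof because we need bisimilarity and a bound on the bandwidth.

\begin{lemma}\label{lem:tree}
Given an admissible tree-like pattern and its tree, one can compute in polynomial time a realization with at most $N^2$ states per agent and bandwidth at most $3\lceil\log_2(N+1)\rceil$. The maps $\tau_e$ are given by the protocols that evaluate them.
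\end{lemma}

It remains to find a cheap pattern of this kind. We treat each critical pair as an object that has to be placed at some agent.

\begin{definition}(Items and connectivity)
The set $U$ of \emph{items} consists of the $n$ agents and the critical pairs. Agent $i$ \emph{uses} the events in $E_i^0$, and a critical pair uses its two events. For $S\subseteq U$, let $f(S)$ be the number of events used both by an item in $S$ and by an item outside $S$. For agents $i\neq j$, put
\[
\kappa(i,j)=\min\{f(S)\mid i\in S,\ j\notin S\}.
\]
\end{definition}

The function $f$ is the cut function of a hypergraph with one hyperedge per event. It is therefore symmetric and submodular.

\begin{algorithm}\label{alg}
\ \begin{enumerate}
\item Minimize $A_S$ and list its critical pairs.
\item Compute the weighted tree of Lemma \ref{lem:gh} for $f$.
\item While some node contains no agent, contract a heaviest edge incident to that node. This leaves a tree $T$ on $[n]$ whose node $i$ is a set $U_i$ of items with $i\in U_i$.
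\item For each event $e$, let $loc(e)$ be the smallest subtree of $T$ that contains every $i$ such that an item of $U_i$ uses $e$. Call this pattern $\mathcal E$.
\item Construct the local tasks by Lemma \ref{lem:tree}.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:cost}
The pattern $\mathcal E$ is admissible and tree-like. Every edge $ij$ of $T$ satisfies $|E_i\cap E_j|=\kappa(i,j)$, and $\ell(\mathcal E)=\sum_{ij\in T}\kappa(i,j)$.
\end{lemma}

The same sum can be compared with any other admissible pattern.

\begin{lemma}\label{lem:compare}
Let $T$ be any tree on $[n]$ and $\mathcal E'$ any admissible pattern. Then
\[
\sum_{ij\in T}\kappa(i,j)\leq(2-2/n)\,\ell(\mathcal E').
\]
If $\mathcal E'$ is tree-like, the sum is at most $\ell(\mathcal E')$.
\end{lemma}

\begin{theorem}\label{th:upper}
For every deterministic task, Algorithm \ref{alg} runs in time polynomial in $n$ and $|A_S|$. It returns a realization with at most $(2-2/n)\ell^*$ links, at most $N^2$ states per agent, and bandwidth at most $3\lceil\log_2(N+1)\rceil$. No admissible tree-like pattern has fewer links. For $n=2$ the number of links equals $\ell^*$.
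\end{theorem}

\begin{IEEEproof}
In the minimal automaton, $\{a,b\}$ is critical exactly when, for some $q$, either the partial values $\delta(q,ab)$ and $\delta(q,ba)$ differ, or $a$ and $b$ are both enabled and $\delta(q,ab)$ is undefined. So Step 1 takes polynomial time. The other steps do so by Lemmas \ref{lem:gh} and \ref{lem:tree}. The bounds follow from Lemmas \ref{lem:tree}, \ref{lem:cost} and \ref{lem:compare}.
\end{IEEEproof}

\begin{example}
Let $E_1^0=\{a,c\}$, $E_2^0=\{a,b\}$ and $E_3^0=\{b,c\}$, with any task automaton over these events. Every pair of events has a common location, so $\ell^*=3$, and all connectivities equal $2$. The algorithm shares one of the events with the remaining agent, who becomes the middle node of a path. It uses $4=(2-2/3)\ell^*$ links.
\end{example}

\subsection{Hardness of the exact minimum}

Unless $\mathrm{P}=\mathrm{NP}$, exact optimality in polynomial time stops at two agents.

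\begin{lemma}\label{lem:np}
The following problem is NP-hard. Given a connected graph $G$ on $E$, a partition $E=E_1^0\cup E_2^0\cup E_3^0$ and an integer $k$, is there a pattern with at most $k$ links in which every edge of $G$ lies in some $E_i$?
\end{lemma}

\begin{theorem}\label{th:np}
Deciding whether $\ell^*\leq k$ is NP-complete for three agents, even if the mandatory sets are disjoint and the task automaton is a single path. The same holds, on these tasks, for the least number of links that gives decomposability without data.
\end{theorem}

\begin{IEEEproof}
Admissibility can be checked in polynomial time. Given an instance of Lemma \ref{lem:np}, let $w$ list the vertices of a walk that traverses each edge of $G$ twice. By Lemma \ref{lem:string}, the path labelled $w$ has the edges of $G$ as its critical pairs, and its admissible and decomposable patterns coincide.
\end{IEEEproof}

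\subsection{Fewer links force exponential local tasks}

We now show that the factor two is unavoidable, whatever the computing time. The plan is to build tasks in which almost all necessary links belong to two-party events, one for each pair of agents. A designer with fewer than $2\ell^*$ links must then leave many of these events without a third participant. We do not know which ones, so the task has to be difficult on every sufficiently dense set of pairs.

\begin{definition}(Meeting automaton)
For each pair of agents, let $m_{ij}=m_{ji}$ be an event, called a \emph{meeting}, with \emph{intended locations} $i$ and $j$. A \emph{local event} has one intended location. A \emph{meeting automaton} is a task automaton over meetings and local events in which the two events of every critical pair have a common intended location.
\end{definition}

Put $\Lambda=\binom n2+2(n-1)$. The \emph{assembly} of a list of meeting automata is the task obtained as follows.
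\begin{enumerate}
\item Take two new events $\alpha,\beta$, intended for all agents, and a new local event $h_j$ for each agent $j$.
\item For each $e$ among $\alpha$, $\beta$ and the meetings, and each intended location $j$ of $e$, append the path labelled $eh_j$ to the list.
\item Add a chain of $\alpha$-transitions with one state for each automaton in the list. Its first state is initial, and $\beta$ leads from its $t$-th state to the initial state of the $t$-th automaton.
\item Replace each local event by $2\Lambda$ distinct copies, which label parallel transitions.
\item Make each event mandatory only for its smallest intended location.
\end{enumerate}

\begin{lemma}\label{lem:assembly}
An assembly has $\ell^*=\Lambda$. Let $0<\epsilon\leq1$, and consider an admissible pattern with at most $(2-\epsilon)\ell^*$ links. Then every local event has a private copy, and the graph
\[
H=\big([n],\ \{ij\mid loc(m_{ij})=\{i,j\}\}\big)
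\]
has average degree at least $\epsilon n-4$.
\end{lemma}

Our first family describes a permission that is granted and then withdrawn. For an agent $o$, the \emph{lease automaton} $B_o$ has an initial state called \emph{idle}. For all $p,r,v$ such that $o,p,r,v$ are distinct, it has a cycle from idle to idle, through four new states, labelled
\begin{equation}\label{eq:round}
d_{o,p,r,v}\;m_{op}\;m_{or}\;m_{rv}\;m_{or},
\end{equation}
where $d_{o,p,r,v}$ is a local event of $o$. The two states between $m_{op}$ and $m_{rv}$ have a self-loop $m_{pv}$.

Thus $o$ allows $p$ to meet $v$, and then sends $r$ to $v$ to withdraw the permission. Agent $v$ takes no part in the grant, and $p$ takes no part in the withdrawal. Among events that are enabled together or in succession, only $m_{or}$ and $m_{pv}$ have disjoint intended locations. This happens only from the state reached by $m_{op}$, where both orders lead to the same state. So $B_o$ is a meeting automaton.

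\begin{lemma}\label{lem:lease}
Consider a realization of an assembly that includes $B_o$, over a pattern as in Lemma \ref{lem:assembly}. Suppose that $o$, $v_j$, $r_j$ and $p_{j,l}$, for $j,l\in[k]$, are distinct agents, and that $r_j$ and $p_{j,l}$ are adjacent in $H$ to both $o$ and $v_j$. Then some agent has at least $\varphi^k$ states, where $\varphi=(1+\sqrt5)/2$.
\end{lemma}

\begin{theorem}\label{th:exp}
There are deterministic tasks $A_n$, $n\geq4$, with $n$ agents, disjoint mandatory sets and size $O(n^6)$, with the following property. For every fixed $0<\epsilon\leq1$ and all sufficiently large $n$, each realization of $A_n$ with at most $(2-\epsilon)\ell^*$ links has an agent with at least $2^{\sqrt{\epsilon n}/5}$ states.
\end{theorem}

\begin{IEEEproof}
Let $A_n$ be the assembly of $B_1,\ldots,B_n$. Its size is $O(n^4)$ before the local events are copied and $O(n^6)$ afterwards. Take a realization within the budget. By Lemmas \ref{lem:ziel} and \ref{lem:assembly}, $H$ has average degree at least $\epsilon n-4$. It therefore has a subgraph of minimum degree at least $D=\epsilon n/2-2$, and we work inside this subgraph. Put $k=\lfloor\sqrt{\epsilon n}/3\rfloor$. For large $n$,
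\[
(k+1)^2\leq D/2\qquad\text{and}\qquad k+1\leq D^2/(4n).
\]

Choose any vertex $o$, and then choose the agents of Lemma \ref{lem:lease} for $j=1,\ldots,k$ in turn. At most $1+k(k+2)=(k+1)^2$ vertices are ever used. At each stage, $o$ thus has at least $D/2$ unused neighbors, and each of them has at least $D/2$ unused neighbors. Some unused vertex $v_j$ is then adjacent to at least $D^2/(4n)\geq k+1$ unused neighbors of $o$. Take $k+1$ of them as $r_j,p_{j,1},\ldots,p_{j,k}$.

Lemma \ref{lem:lease} gives an agent with at least $\varphi^k$ states. The theorem follows since $(\log_2\varphi)/3>1/5$.
\end{IEEEproof}

\subsection{The threshold for polynomial local tasks}

Theorem \ref{th:exp} uses a dense graph $H$. To match the term $2/n$ in Theorem \ref{th:upper}, we need tasks that remain difficult when $H$ has constant average degree. In our second family, the agents add up private readings through arbitrary meetings.

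Fix an integer $M\geq2$ and a nonempty set $Z\subseteq[n]$ of \emph{sources}. The states of the \emph{sum automaton} $B_{Z,M}$ are tuples $(K_1,\ldots,K_n,\sigma)$ with $K_i\subseteq Z$ and $\sigma\in\mathbb Z_M$. Here $K_i$ is the set of sources of which agent $i$ has heard. We keep the states reachable from $(\emptyset,\ldots,\emptyset,0)$ under the following transitions.
\begin{itemize}
\item The local event $inc_i$ of agent $i$ is enabled if $i\in Z\setminus K_i$. It adds $1$ to $\sigma$.
\item The meeting $m_{ij}$ is always enabled. It replaces both $K_i$ and $K_j$ by $K_i\cup K_j\cup(\{i,j\}\cap Z)$.
\item For $x\in\mathbb Z_M$, the local event $out_{i,x}$ of agent $i$ is a self-loop, enabled if $K_i=Z$ and $\sigma=x$.
\end{itemize}

In every reachable state, $j\in K_i$ implies $j\in K_j$. Hence, whenever $inc_j$ is enabled, all output events are disabled both before and after it. Any other two events with disjoint intended locations commute and do not affect each other's enabling. So $B_{Z,M}$ is a meeting automaton.

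The task remembers a single sum. An agent has to remember more, because it does not know which readings will reach its partner along another route.

\begin{lemma}\label{lem:entropy}
Let $t\geq2$, $k=t^2$ and $x\in\mathbb Z_M^k$. For each $i\in[k]$, let $F_i$ be a function of $(x_j)_{j\neq i}$. For each $S\subseteq[k]$, let $G_S$ be a function of $(x_j)_{j\in S}$. Suppose that, whenever $i\in S$, the values of $F_i$ and $G_S$ determine $\sum_jx_j$. Then one of these functions takes at least $M^{(t-1)/2}$ values.
\end{lemma}

\begin{lemma}\label{lem:sum}
Consider a realization of the assembly of all $B_{Z,M}$, $\emptyset\neq Z\subseteq[n]$, over a pattern as in Lemma \ref{lem:assembly}. Suppose that $H$ has average degree at least $8(t^2+1)$ for an integer $t\geq2$. Then some agent has at least $M^{(t-1)/2}$ states, and the bandwidth is at least $\frac{t-1}{2}\log_2M$.
\end{lemma}

We can now answer Problem \ref{prob}. Let $\rho_c(n)$ be the least number $\rho$ such that every deterministic task with $n$ agents has a realization with at most $\rho\ell^*$ links and at most $|A_S|^c$ states per agent.

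\begin{theorem}\label{th:main}
For all integers $c\geq2$ and $n\geq2$,
\[
2-\frac{35(c+1)^2}{n}\;\leq\;\rho_c(n)\;\leq\;2-\frac2n .
\]
Moreover, if $n\geq35(c+1)^2$, there are arbitrarily large tasks with $n$ agents for which every realization with at most $(2-35(c+1)^2/n)\ell^*$ links has both an agent with more than $|A_S|^c$ states and bandwidth above $c\log_2|A_S|$.
\end{theorem}

\begin{IEEEproof}
The upper bound is Theorem \ref{th:upper}. Since $\rho_c(n)\geq1$, it remains to prove the last statement.

Let $A_S$ be the assembly in Lemma \ref{lem:sum}. Each sum automaton has at most $2^{n^2}M$ states, and at most $2n+\binom n2$ transitions leave each state. There are $O(nM)$ local events before copying. Hence $M\leq|A_S|\leq C_nM$, where $C_n$ depends only on $n$.

Put $\epsilon=35(c+1)^2/n$ and $t=2c+2$. For any realization within the budget, Lemma \ref{lem:assembly} shows that $H$ has average degree at least
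\[
35(c+1)^2-4\geq32(c+1)^2+8=8(t^2+1).
\]
Lemma \ref{lem:sum} gives an agent with at least $M^{c+1/2}$ states, and bandwidth at least $\log_2M^{c+1/2}$. Finally, $M^{c+1/2}>(C_nM)^c$ for all large $M$.
\end{IEEEproof}

\begin{remark}
The two lower bounds cover different regimes. In Theorem \ref{th:exp} the team grows and the task has size polynomial in $n$. In Theorem \ref{th:main} the team is fixed and the task grows. The bandwidth bound of Theorem \ref{th:main} places no limit on local memory. So the factor $2-\Theta(1/n)$ is also the worst-case price of short messages alone.
\end{remark}

\section{CONCLUSIONS}\label{sec:concl}

When synchronous shared events may carry data, every deterministic task can be distributed in polynomial time with quadratic local tasks and logarithmic messages, using at most $2-2/n$ times the necessary number of links. In the worst case, allowing any larger fixed polynomial for the local tasks improves this factor by only $O(1/n)$. Improving it by a constant can force local tasks exponential in $\sqrt n$.

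The upper bound relies on data. For decomposability by natural projections alone, our results settle only sequential tasks, through Lemma \ref{lem:string}. Two further questions remain open here: the exact dependence of $\rho_c(n)$ on $c$, and the best polynomial-time approximation of $\ell^*$ when no local tasks have to be produced.

\section{APPENDIX}

\subsection{Proof of Lemma \ref{lem:string}}

At most one event is enabled at each state, which gives the description of the critical pairs. A decomposable task has a realization, so its pattern is admissible.

Conversely, let the pattern be admissible. Each $P_i(A_S)$ is the path labelled by the projection of $w$. Their composition is deterministic and generates every prefix of $w$. Suppose it enables $e$ after a prefix $u$ of $w$. Then $e$ is the next event of every agent in $loc(e)$, so $w=uvew'$ for some $v$ whose events are all independent of $e$. If $v$ were nonempty, its last event would form a critical pair with $e$, contrary to admissibility. Thus $ue$ is a prefix of $w$.

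\subsection{Proof of Lemma \ref{lem:tree}}

Assume that $A_S$ is minimal, and write $q\cdot s$ for $\delta(q,s)$. Independent events $a,b$ do not form a critical pair. Therefore:
\begin{itemize}
\item[(i)] $q\cdot ab=q\cdot ba$, where both sides may be undefined;
\item[(ii)] if $q\cdot a$ is defined, then $q\cdot ab$ is defined exactly when $q\cdot b$ is.
\end{itemize}

\emph{Construction.} Root the tree. For an agent $j$ other than the root, let $D_j$ be the set of events with all locations in the subtree rooted at $j$, and $O_j$ the set of events with no location there. Events of $D_j$ are independent of events of $O_j$. Since locations are connected, every other event is located at both $j$ and its parent. For states $y,z$, find by graph search a shortest string $u_j(y,z)\in D_j^*$ leading from $y$ to $z$, if there is one.

Agent $j$ stores a pair $(y_j,z_j)\in Q^2$, initially $(q_0,q_0)$. To evaluate $\tau_e$, let $i$ be the top node of $loc(e)$. A token with value $q=z_i$ makes a depth-first tour of $loc(e)$. When it first reaches $j\neq i$, its value is replaced by $q\cdot u_j(y_j,z_j)$. After its return, $i$ computes $q'=q\cdot e$ and sends it down to all participants. If any step is undefined, so is $\tau_e$. Otherwise every participant $j$ sets $z_j=q'$, and every participant other than $i$ also sets $y_j=q'$.

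Each of the $|loc(e)|-1$ edges carries three messages, and a message is a state or the symbol ``undefined''. This gives the bandwidth.

\emph{Correctness.} Fix $s\in L(A_S)$. Order its positions by the partial order generated by putting an earlier position below a later one whenever their events have a common location. For a set $J$ of positions, let $s_J$ be the corresponding subsequence. Call $J$ an \emph{ideal} if it is downward closed. For ideals $J\subseteq J'$, swaps of adjacent independent events turn $s_{J'}$ into $s_Js_{J'\setminus J}$. By (i), the state $[J]:=q_0\cdot s_J$ is therefore defined for every ideal, and
\begin{equation}\label{eq:ideal}
[J']=[J]\cdot s_{J'\setminus J}.
\end{equation}

Let $V_K$ be the ideal generated by the positions with a location in $K\subseteq[n]$. Let $W_j$ be the ideal generated by the positions located at both $j$ and its parent. We prove by induction on $s$ that the system executes $s$, and that afterwards $z_j=[V_{\{j\}}]$ for all $j$ and $y_j=[W_j]$ for all $j$ other than the root. This is clear for the empty string. Assume it for $s$, and consider an event $e$.

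We claim that the token has value $[V_K]$ once it has visited the set $K$. This holds at the start. When the token first reaches $j$, the set $K$ contains the parent of $j$ and avoids the subtree of $j$. In particular, $W_j\subseteq V_K\cap V_{\{j\}}$.

A position in $V_{\{j\}}\setminus W_j$ starts an increasing chain that ends at a position located at $j$ and in which consecutive events have a common location. No member of this chain is in the ideal $W_j$, so all its events lie in $D_j\cup O_j$. Consecutive events lie in the same one of these two sets, and the last lies in $D_j$. Hence $u:=s_{V_{\{j\}}\setminus W_j}$ belongs to $D_j^*$. In the same way, $v:=s_{V_K\setminus W_j}$ belongs to $O_j^*$.

By (\ref{eq:ideal}), $y_j\cdot u=z_j$, so $u'=u_j(y_j,z_j)$ exists. By (i) and (\ref{eq:ideal}),
\[
[V_K]\cdot u'=y_j\cdot vu'=y_j\cdot u'v=y_j\cdot uv=[V_{K\cup\{j\}}].
\]
This proves the claim.

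The token thus returns with value $[V_{loc(e)}]$. All positions outside $V_{loc(e)}$ carry events independent of $e$. By (ii) and (\ref{eq:ideal}), $\tau_e$ is defined exactly when $se\in L(A_S)$. In that case the new position generates the ideal consisting of itself and $V_{loc(e)}$, whose state is $q'$. This ideal is the new $V_{\{j\}}$ for each $j\in loc(e)$, and the new $W_j$ for each $j\in loc(e)\setminus\{i\}$. The other ideals $V_{\{j\}}$ and $W_j$ do not change. This completes the induction and shows that the system generates exactly $L(A_S)$.

\subsection{Proof of Lemma \ref{lem:cost}}

Every contraction involves a node without an agent, so each final node contains exactly one agent. By Step 4, $E_i$ contains all events used by items of $U_i$. Thus $E_i^0\subseteq E_i$, and every critical pair lies in some $E_i$. The pattern is tree-like by construction.

A contraction does not change the division of $U$ defined by any remaining edge. It also preserves the least weight on the path between any two agents. Indeed, if such a path uses the contracted edge, it passes through the node without an agent, and so uses a second edge at that node which is no heavier. By Lemma \ref{lem:gh}, each edge $ij$ of $T$ therefore has weight $\kappa(i,j)$.

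The subtree $loc(e)$ contains the edge $ij$ exactly when $e$ is used by items on both sides of that edge. So $|E_i\cap E_j|$ is the weight of $ij$. Since $loc(e)$ has $|loc(e)|-1$ edges, summing over the edges of $T$ gives $\ell(\mathcal E)$.

\subsection{Proof of Lemma \ref{lem:compare}}

All locations in this proof refer to $\mathcal E'$. For $K\subseteq[n]$, let $g(K)$ be the number of events with a location in $K$ and a location outside $K$. Assign each critical pair to an agent that has both its events. Let $S_K$ consist of the agents in $K$ and the pairs assigned to them. Every event counted by $f(S_K)$ is counted by $g(K)$. Hence
\begin{equation}\label{eq:cut}
\kappa(i,j)\leq g(K)\quad\text{whenever $K$ contains exactly one of $i,j$.}
\end{equation}

Let $T'$ be any tree on $[n]$. For an edge $a$ of $T'$, let $K_a$ be one component of $T'-a$. Associate with each edge $ij$ of $T$ the path from $i$ to $j$ in $T'$. Any $t$ edges of $T$ form a forest with $n-t$ components on $[n]$. The union of their paths leaves at most $n-t$ components, so it has at least $t$ edges. By Hall's theorem, the edges of $T$ can be matched to distinct edges on their paths. With (\ref{eq:cut}), this gives
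\begin{equation}\label{eq:hall}
\sum_{ij\in T}\kappa(i,j)\leq\sum_{a\in T'}g(K_a).
\end{equation}

If $\mathcal E'$ is tree-like, take its tree as $T'$. Each event $e$ is then counted $|loc(e)|-1$ times on the right of (\ref{eq:hall}), so that side equals $\ell(\mathcal E')$.

In general, take as $T'$ the star whose center maximizes $g(\{i\})$. The right side of (\ref{eq:hall}) is then at most $(1-1/n)\sum_ig(\{i\})$, and
\[
\sum_ig(\{i\})=\sum_{e:\,|loc(e)|\geq2}|loc(e)|\leq2\ell(\mathcal E').
\]

\subsection{Proof of Lemma \ref{lem:np}}

We reduce from positive one-in-three satisfiability, which is NP-complete \cite{Sch}: given triples of Boolean variables, is there an assignment that makes exactly one variable of each triple true? Throughout, $a,b,c$ denote the three agents in some order.

The graph is built from disjoint triangles. A triangle $u$ has events $e_1^u,e_2^u,e_3^u$, with $e_a^u\in E_a^0$. At most one of them can remain private, so the triangle needs at least two links. It has exactly two only if one event $e_a^u$ is private and the other two are each shared with $a$ alone. We then say that $u$ has color $\chi(u)=a$.

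Let $k$ be twice the final number of triangles. The patterns with at most $k$ links that cover all triangles then correspond to the colorings $\chi$. In such a pattern $loc(e_a^u)=\{a,\chi(u)\}$, and every event outside the triangles is private. Further edges impose the following constraints.

\emph{Constants.} For each $a$, take a triangle $\pi_a$, and join $e_b^{\pi_a}$ to a new event in $E_a^0$ for one $b\neq a$. This edge is covered exactly when $\chi(\pi_a)=a$.

\emph{Comparisons.} An edge from $e_a^w$ to $e_b^u$ is uncovered exactly when $(\chi(w),\chi(u))$ is $(a,b)$, $(a,c)$ or $(c,b)$. So it imposes $\chi(u)\leq\chi(w)$ in the order $a<c<b$. Every linear order of the colors is available in this way.

\emph{Equivalences.} Imposing $\chi(u)\leq\chi(w)$ in both orders $a<b<c$ and $c<a<b$ permits exactly equal colors and $(\chi(u),\chi(w))=(a,b)$. Impose this on $(u,w)$ and on $(v,w)$, for a new triangle $w$. Then $w$ can be colored exactly when $\chi(u)=c\Leftrightarrow\chi(v)=c$. Denote this constraint by $u\equiv_cv$.

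For each variable $x$, take six triangles $u^x_{ab}$, one for each ordered pair $a\neq b$, and impose
\[
u^x_{ab}\equiv_c\pi_a,\qquad u^x_{ab}\equiv_au^x_{ac},\qquad u^x_{ab}\equiv_bu^x_{cb}.
\]
The first constraint restricts $u^x_{ab}$ to color $a$, read as true, or color $b$, read as false. The other two say that the readings agree along the cycle of subscripts $12,13,23,21,31,32$. So the six triangles encode one truth value.

For each triple $(x_1,x_2,x_3)$, take a triangle $v$. For $a=1,2,3$, impose $v\equiv_au^{x_a}_{ab}$ for one $b\neq a$. This says that $x_a$ is true exactly when $\chi(v)=a$. Hence $v$ can be colored if and only if exactly one of the three variables is true.

The graph has polynomial size. It is connected, because every variable is joined to all three constants and every triple is joined to its variables.

\subsection{Proof of Lemma \ref{lem:assembly}}

A critical pair of the assembly contains $\alpha$ or $\beta$, or consists of two copies of one local event, or comes from a critical pair of an automaton in the extended list. In each case its events have a common intended location. So the intended locations form an admissible pattern, and it has $\Lambda$ links.

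Now take an admissible pattern with fewer than $2\Lambda$ links. Every local event has a private copy, since it has $2\Lambda$ copies. Let $e$ be $\alpha$, $\beta$ or a meeting, and let $j$ be an intended location of $e$. Then $e$ forms a critical pair with a private copy of $h_j$, so $j\in loc(e)$. These inclusions account for $\Lambda$ links, which proves $\ell^*=\Lambda$.

With at most $(2-\epsilon)\Lambda$ links in all, at most $(1-\epsilon)\Lambda$ meetings have a further location. Since $\Lambda\geq n^2/2$, the number of edges of $H$ is at least
\[
\binom n2-(1-\epsilon)\Lambda=\epsilon\Lambda-2(n-1)\geq\frac n2(\epsilon n-4).
\]

\subsection{Proof of Lemma \ref{lem:lease}}

Put $\theta=1/\varphi$, so that $1+\theta=\varphi$. Suppose that every agent has fewer than $\varphi^k$ states.

Call a configuration \emph{idle} if it is reached by a string that takes the task to the idle state of $B_o$. Let the \emph{round} $g_{j,l}$ be the string (\ref{eq:round}) for $(p,r,v)=(p_{j,l},r_j,v_j)$, with a private copy of its local event. A round takes idle configurations to idle configurations. It changes only the states of $o$, $p_{j,l}$, $r_j$ and $v_j$, because its meetings are edges of $H$.

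For an idle configuration $z$ and a set $\mathcal G$ of rounds, let $R(z,\mathcal G)$ be the set of configurations reached from $z$ by finite, possibly empty, sequences of rounds from $\mathcal G$. Let $R_i(z,\mathcal G)$ be the set of states of agent $i$ in these configurations. Let $\mathcal G_j$ consist of the rounds with first index at least $j$, so that $\mathcal G_{k+1}=\emptyset$.

\emph{Claim.} For every idle $z$ and $j\in[k]$, some $z'\in R(z,\mathcal G_j)$ satisfies
\[
|R_o(z',\mathcal G_{j+1})|\leq\theta\,|R_o(z,\mathcal G_j)|.
\]

Applying the claim for $j=1,\ldots,k$ in succession gives $1\leq\theta^k|X_o|$, a contradiction. So it suffices to prove the claim.

Suppose that it fails for $z$ and $j$. Write $\mathcal Z=R(z,\mathcal G_j)$, $C=R_o(z,\mathcal G_j)$ and $v=v_j$. From every configuration in $\mathcal Z$, the rounds of $\mathcal G_{j+1}$ can then take $o$ to more than $\theta|C|$ different states of $C$. These rounds leave the state of $v$ unchanged.

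Put $\mathcal H_l=\mathcal G_{j+1}\cup\{g_{j,1},\ldots,g_{j,l}\}$. We show by induction on $l$ that
\begin{equation}\label{eq:growth}
|R_v(z',\mathcal H_l)|\geq\varphi^l\qquad\text{for all }z'\in\mathcal Z.
\end{equation}
For $l=k$ this contradicts $|X_v|<\varphi^k$.

The case $l=0$ is trivial. Let $l\geq1$ and $z'\in\mathcal Z$, and put $Y=R_v(z',\mathcal H_{l-1})$. In $R(z',\mathcal H_{l-1})$, each state $y\in Y$ of $v$ occurs together with more than $\theta|C|$ states of $o$, all in $C$. By double counting, there are $\xi\in C$ and $P\subseteq Y$ with $|P|>\theta|Y|$ such that, for each $y\in P$, some $z_y\in R(z',\mathcal H_{l-1})$ has $o$ in state $\xi$ and $v$ in state $y$.

The agent $p=p_{j,l}$ takes part in no round of $\mathcal H_{l-1}$, so it has the same state in all the $z_y$. Execute the first two events of $g_{j,l}$ from $z_y$. They involve only $o$ and $p$, and hence take $p$ to a state $x$ that does not depend on $y$. The task now enables $m_{pv}$, whose locations are exactly $p$ and $v$. Therefore $\tau_{m_{pv}}(x,y)$ is defined for every $y\in P$.

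Complete the round from one of the $z_y$, and let $z''\in\mathcal Z$ be the result. In every configuration of $R(z'',\mathcal H_{l-1})$, agent $p$ is still in state $x$. These configurations are idle, so $m_{pv}$ is disabled in them. It follows that $R_v(z'',\mathcal H_{l-1})$ is disjoint from $P$. Both sets lie in $R_v(z',\mathcal H_l)$. Applying the induction hypothesis to $z'$ and to $z''$ gives
\[
|R_v(z',\mathcal H_l)|\geq\theta\varphi^{l-1}+\varphi^{l-1}=\varphi^l.
\]
This proves (\ref{eq:growth}) and the claim.

\subsection{Proof of Lemma \ref{lem:entropy}}

Let $M^\gamma$ be the largest number of values taken by one of the functions. Choose $x$ uniformly at random, write $x_S=(x_j)_{j\in S}$, and measure entropy $\mathsf H$ and mutual information $\mathsf I$ with logarithms to base $M$. Put $F_i'=(F_i,\sum_{j\neq i}x_j)$. Then $\mathsf H(F_i')\leq\gamma+1$, and $F_i'$ and $G_S$ determine $x_i$ whenever $i\in S$.

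Let $R,J\subseteq[k]$ be disjoint with $|J|=t$, and write $G=G_{R\cup J}$. For $i\in J$,
\begin{align*}
\mathsf H(x_i\mid G,x_R)&=\mathsf I(x_i;F_i'\mid G,x_R)\leq\mathsf I(x_i,G;F_i'\mid x_R)\\
&\leq\mathsf I(x_J;F_i'\mid x_R)=\mathsf I(x_{J\setminus\{i\}};F_i'\mid x_R).
\end{align*}
The second inequality holds because $(x_i,G)$ is a function of $x_J$ and $x_R$. The last equality holds because $x_i$ is independent of the other coordinates, which determine $F_i'$. Consequently,
\begin{equation}\label{eq:entropy}
t=\mathsf H(x_J\mid x_R)\leq\mathsf H(G)+\sum_{i\in J}\mathsf H(x_i\mid G,x_R)\leq\gamma+\sum_{i\in J}\mathsf I(x_{J\setminus\{i\}};F_i'\mid x_R).
\end{equation}

For $l=0,\ldots,t-1$, let $\eta_l$ be the average of $\mathsf I(x_{J'};F_i'\mid x_R)$ over all pairwise disjoint $\{i\},J',R\subseteq[k]$ with $|J'|=t-1$ and $|R|=l(t-1)$. Averaging (\ref{eq:entropy}) gives $t\leq\gamma+t\eta_l$.

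Now choose $i$ uniformly, and then a uniform sequence $J_0,\ldots,J_{t-1}$ of disjoint subsets of $[k]\setminus\{i\}$, each of size $t-1$. This is possible because $t(t-1)\leq k-1$. The triple $(i,J_l,J_0\cup\cdots\cup J_{l-1})$ is uniform among those defining $\eta_l$. For each outcome, the chain rule gives
\[
\sum_{l=0}^{t-1}\mathsf I(x_{J_l};F_i'\mid x_{J_0\cup\cdots\cup J_{l-1}})\leq\mathsf H(F_i')\leq\gamma+1.
\]
So some $l$ has $t\eta_l\leq\gamma+1$. Hence $t\leq2\gamma+1$.

\subsection{Proof of Lemma \ref{lem:sum}}

Put $k=t^2$. The graph $H$ has a bipartite spanning subgraph with at least half of its edges, and so with average degree at least $4(k+1)$. By Mader's theorem, a graph of average degree at least $4h$, $h\geq1$, has an $(h+1)$-connected subgraph \cite[Theorem 1.4.3]{Diestel}. Thus $H$ has a bipartite $(k+2)$-connected subgraph.

Take adjacent vertices $v,v'$ in this subgraph. By Menger's theorem they are joined in it by $k+2$ internally disjoint paths. All these paths have odd length, and at most one is a single edge. We obtain paths $\Pi_0,\ldots,\Pi_k$ of length at least three. Let $p_j$ and $p_j'$ be the neighbors of $v$ and $v'$ on $\Pi_j$, respectively. Then $p_j\neq p_j'$.

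Let $Z=\{p_1,\ldots,p_k\}$, and start from the configuration reached by the string that selects $B_{Z,M}$. We use only private copies of local events and meetings along edges of $H$. For $x\in\mathbb Z_M^k$, $i\in[k]$ and $S\subseteq[k]$, execute the following steps.
\begin{enumerate}
\item For each $j\in[k]$, agent $p_j$ performs $x_j$ increments, where $0\leq x_j<M$. Then the meetings along $\Pi_j$ from $p_j$ to $p_j'$ take place in order.
\item Agent $v$ meets $p_j$ for all $j\in[k]\setminus\{i\}$ in increasing order, and then meets $p_0$. Let $F_i$ be the resulting state of $p_0$.
\item Agent $v'$ meets $p_j'$ for all $j\in S$ in increasing order, and then meets $p_0'$. Let $G_S$ be the resulting state of $p_0'$.
\item The meetings along $\Pi_0$ from $p_0$ to $p_0'$ take place in order.
\end{enumerate}

After Step 1, the states of $p_j$ and $p_j'$ depend only on $x_j$. Steps 2 and 3 involve disjoint sets of agents. So $F_i$ is a function of $(x_j)_{j\neq i}$ that does not depend on $S$, and $G_S$ is a function of $(x_j)_{j\in S}$ that does not depend on $i$. The other interior agents of $\Pi_0$ do not move before Step 4. Hence the final state of $p_0'$ is a function of $F_i$ and $G_S$.

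If $i\in S$, the task ends in a state with $K_{p_0'}=Z$ and $\sigma=\sum_jx_j$. A private copy of $out_{p_0',y}$ is then enabled exactly for $y=\sum_jx_j$. Its enabling depends only on the state of $p_0'$, so $F_i$ and $G_S$ determine the sum.

By Lemma \ref{lem:entropy}, some $F_i$ or $G_S$ takes at least $M^{(t-1)/2}$ values. These values are states of one agent, which proves the first bound. That agent enters its meeting with $v$ or $v'$ in a fixed state, so its next state is determined by the bits exchanged. With bandwidth $b$ there are at most $2^b$ possibilities, which proves the second bound.

\begin{thebibliography}{99}

\bibitem{KL-two} M. Karimadini and H. Lin, ``Guaranteed global performance through local coordinations,'' \emph{Automatica}, vol. 47, 2011.

\bibitem{KL-n} M. Karimadini and H. Lin, ``Cooperative tasking for deterministic specification automata,'' arXiv:1101.2002.

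\bibitem{KL} M. Karimadini and H. Lin, ``Communicate only when necessary: Cooperative tasking for multi-agent systems,'' arXiv:1106.3134, 2011.

\bibitem{KMS12} J. Komenda, T. Masopust, and J. H. van Schuppen, ``On conditional decomposability,'' arXiv:1201.1733, 2012.

\bibitem{KMS13} J. Komenda, T. Masopust, and J. H. van Schuppen, ``Coordination control of discrete-event systems revisited,'' arXiv:1307.4332, 2013.

\bibitem{Z87} W. Zielonka, ``Notes on finite asynchronous automata,'' \emph{RAIRO Theoretical Informatics and Applications}, vol. 21, 1987.

\bibitem{Z89} W. Zielonka, ``Safe executions of recognizable trace languages by asynchronous automata,'' in \emph{Logic at Botik}, LNCS 363, 1989.

\bibitem{SEM} A. \c{S}tef\u{a}nescu, J. Esparza, and A. Muscholl, ``Synthesis of distributed algorithms using asynchronous automata,'' in \emph{Proc. CONCUR}, 2003.

\bibitem{GGMW} B. Genest, H. Gimbert, A. Muscholl, and I. Walukiewicz, ``Optimal Zielonka-type construction of deterministic asynchronous automata,'' in \emph{Proc. ICALP}, 2010.

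\bibitem{BMSS} B. B\'erard, B. Monmege, B. Srivathsan, and A. Sur, ``Synthesising asynchronous automata from fair specifications,'' arXiv:2504.14623, 2025.

\bibitem{KM} S. Krishna and A. Muscholl, ``A quadratic construction for Zielonka automata with acyclic communication structure,'' \emph{Theoretical Computer Science}, vol. 503, 2013.

\bibitem{HLP} D. Hausmann, M. Lehaut, and N. Piterman, ``Distribution of reconfiguration languages maintaining tree-like communication topology,'' arXiv:2408.10708, 2024.

\bibitem{LMP} M. Lehaut, A. Muscholl, and N. Piterman, ``From trees to tree-like: Distribution and synthesis for asynchronous automata,'' arXiv:2601.14078, 2026.

\bibitem{GH} R. E. Gomory and T. C. Hu, ``Multi-terminal network flows,'' \emph{Journal of the SIAM}, vol. 9, 1961.

\bibitem{Hu} T. C. Hu, ``Optimum communication spanning trees,'' \emph{SIAM Journal on Computing}, vol. 3, 1974.

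\bibitem{DJPSY} E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour, and M. Yannakakis, ``The complexity of multiterminal cuts,'' \emph{SIAM Journal on Computing}, vol. 23, 1994.

\bibitem{ZNI} L. Zhao, H. Nagamochi, and T. Ibaraki, ``Greedy splitting algorithms for approximating multiway partition problems,'' \emph{Mathematical Programming}, vol. 102, 2005.

\bibitem{AH} P. Andr\'es-Mart\'inez and C. Heunen, ``Automated distribution of quantum circuits via hypergraph partitioning,'' arXiv:1811.10972, 2018.

\bibitem{SGR} R. G. Sundaram, H. Gupta, and C. R. Ramakrishnan, ``Efficient distribution of quantum circuits,'' in \emph{Proc. DISC}, 2021.

\bibitem{IL} A. Israeli and M. Li, ``Bounded time-stamps,'' \emph{Distributed Computing}, vol. 6, 1993.

\bibitem{GKW} R. Gay, I. Kerenidis, and H. Wee, ``Communication complexity of conditional disclosure of secrets and attribute-based encryption,'' in \emph{Proc. CRYPTO}, 2015.

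\bibitem{GR} M. X. Goemans and V. S. Ramakrishnan, ``Minimizing submodular functions over families of sets,'' \emph{Combinatorica}, vol. 15, 1995.

\bibitem{Sch} T. J. Schaefer, ``The complexity of satisfiability problems,'' in \emph{Proc. STOC}, 1978.

\bibitem{Diestel} R. Diestel, \emph{Graph Theory}, 5th ed. Springer, 2017.

\end{thebibliography}

\end{document}
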